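# Private Peeling without Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farhadi, Hajiaghayi and Shi made Charikar's greedy peeling algorithm differentially private. They perturb the initial degrees and then track departed neighbors with private counters. They also group degrees into buckets, purely for speed. We show that the counters can be discarded, because the buckets can do their job. If each degree is perturbed once and the graph is then peeled exactly, the bucket levels at which the vertices leave are jointly $\epsilon$-differentially private.

This algorithm estimates all core numbers in worst-case linear time, and it improves on the best known error bound of $O(\log n/\epsilon)$. For constant $\epsilon$ and maximum degree $\Delta$, its expected error at each vertex is $O(\log\Delta+\sqrt{\log n})$. We prove a matching lower bound, so the optimal per-vertex error is
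$$\Theta\big(\min\{\Delta,\ \log\Delta+\sqrt{\log n}\}\big).$$
Under $(\epsilon,\delta)$-privacy, the algorithm returns every core number, and a 2-approximate densest subgraph, with additive error $O(\log(1/\delta)/\epsilon)$ regardless of $n$.

## 1 Introduction

*Greedy peeling* repeatedly deletes a vertex of minimum degree from a graph $G=(V,E)$. One of the sets it passes through has density $\rho(S)=|E(S)|/|S|$ at least half of the optimum [4]. Peeling also computes the *core number* $c(v)$ of every vertex, which is the largest $k$ such that $v$ lies in a subgraph of minimum degree at least $k$ [16].

Farhadi, Hajiaghayi and Shi [12] gave a differentially private version that runs in linear time. Each vertex starts with a noisy degree. It then counts its departed neighbors using a private prefix-sum mechanism, whose updates are triggered by noisy threshold tests. To avoid a heap, the vertices are kept in buckets by approximate degree. Later work removed the prefix sums but retained fresh noise in every threshold test [6, 7].

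The fresh noise protects the entire sequence of removals. This is more than the problem requires, since neither a dense set nor the core numbers include that sequence. We therefore ask:

> *Is peeling still private if we keep only the noisy initial degrees and the buckets, and count departed neighbors exactly? If so, how much accuracy is gained?*

Two graphs on the same vertex set are *neighboring* if they differ in one edge.

**Definition 1.1 (Differential privacy [10]).** An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(G)\in U]\le e^\epsilon\Pr[M(G')\in U]+\delta$ for all neighboring $G,G'$ and all events $U$. If $\delta=0$, it is $\epsilon$-DP.

There are reasons to expect a negative answer. A single edge can start a cascade that changes all $n$ core numbers, as when a cycle is cut into a path. Moreover, the proposal resembles the sparse vector technique with its query noise omitted, which is a well-known way to lose privacy [15].

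### 1.1 Our Results and Contributions

The answer is positive. Throughout, $0<\epsilon\le1$, and the graph has $n\ge2$ vertices, $m$ edges and maximum degree at most $\Delta$.

**Theorem 1.2 (Peeling without counters).** *There is an $\epsilon$-DP algorithm that draws one random integer per vertex, runs in worst-case time $O(n+m)$, and outputs estimates $\hat c(v)$ for all $v\in V$ such that:*

*(i) every vertex $v$ satisfies*
$$\mathbb E\,|\hat c(v)-c(v)|=O\left(\frac{\log(2+\epsilon\Delta)}{\epsilon}+\sqrt{\frac{\log n}{\epsilon}}\right);$$

*(ii) with probability $1-\sigma$, all errors are $O(\log(n/\sigma)/\epsilon)$, and the vertices with the largest estimate form a set of density at least $\mathrm{OPT}/2-O(\log(n/\sigma)/\epsilon)$.*

Here $\mathrm{OPT}=\max_S\rho(S)$. The algorithm is not told $\Delta$, and it is private on all graphs.

Part (ii) matches the best previous guarantee for core numbers [6, 7]. We know of no smaller additive bound for individual vertices in a release of all core numbers. For constant $\epsilon$, part (i) is $o(\log n)$ whenever $\Delta=n^{o(1)}$. The improvement is quadratic for $\Delta\le 2^{O(\sqrt{\log n})}$.

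Truncating the noise removes $n$ from the error altogether.

**Theorem 1.3 (Error independent of $n$).** *For $0<\delta\le1/2$, the algorithm with truncated noise is $(\epsilon,\delta)$-DP. On every run, all errors are $O(\log(1/\delta)/\epsilon)$, and the vertices with the largest estimate form a set of density at least $\mathrm{OPT}/2-O(\log(1/\delta)/\epsilon)$.*

Both the $\log\Delta$ and the $\sqrt{\log n}$ in Theorem 1.2 are necessary.

**Theorem 1.4 (Lower bound).** *Let $n>\Delta\ge3$. For every $\epsilon$-DP algorithm, some $n$-vertex graph of maximum degree at most $\Delta$ has*
$$\frac1n\sum_v\mathbb E\,|\hat c(v)-c(v)|=\Omega\left(\min\left\{\Delta,\ \frac1\epsilon+\frac{\log\Delta}{\sqrt\epsilon}+\sqrt{\frac{\log n}{\epsilon}}\right\}\right).$$

Always answering $0$ has error at most $\Delta$, so we obtain the following.

**Corollary 1.5.** *Fix $\epsilon\in(0,1]$. For all $n>\Delta\ge3$, the optimal expected per-vertex error of an $\epsilon$-DP release of all core numbers is $\Theta(\min\{\Delta,\log\Delta+\sqrt{\log n}\})$.*

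For comparison, a single core number, or the whole degree sequence, can be released with constant expected error per entry.

When $\epsilon\to0$, our bounds on the $\log\Delta$ term differ by a factor of up to $1/\sqrt\epsilon$, and we leave this gap open. Unlike [6, 7], our algorithm needs a trusted curator and does not release a vertex ordering.

### 1.2 Technical Highlight

**Buckets replace query noise.** Fix an output and all the noise except the value $z_u$ at one vertex. The values of $z_u$ that produce this output form an interval. If buckets have width $w$, the interval is empty or contains at least $w$ integers. Letting $u$ count one more neighbor moves each endpoint by at most one, and it has no effect on whether the interval is empty. For $w=\Theta(1/\epsilon)$, the probability of the output therefore changes by a factor of $1+O(\epsilon)$. The argument never follows a cascade, so the length of cascades is irrelevant.

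**Only neighborhoods matter for accuracy.** Call a vertex bad if its noise exceeds $t$ in magnitude. If no vertex has more than $r$ bad neighbors, then every good vertex has its core number perturbed by at most $t+r$. This condition is likely once $n(\Delta e^{-\Theta(\epsilon t)})^r\ll1$. Balancing $t$ against $r$ gives Theorem 1.2(i). It matters that each vertex has only one noise value. With polynomially many, almost every vertex would be bad unless $t=\Omega(\log n/\epsilon)$.

**Cascades that carry a message.** For the lower bound, we build a graph in which deleting $O(b^2)$ edges lowers a constant fraction of the core numbers by $b$. The deleted edges encode a message, and the cascade copies it throughout the graph. Accurate estimates would reveal the message, but privacy permits only $O(\epsilon b^2)$ bits to be revealed.

A simple design carries $\Omega(\log n)$ bits. A second design carries $\Omega(\log^2\Delta)$ bits, which can be far more than the name of any one vertex holds. Its message is a matrix from a tensor code, and successive layers of the cascade hold its rows and its columns in turn.

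### 1.3 Additional Related Work

**Private core numbers.** Dhulipala et al. [8] introduced the problem. Dhulipala, Li and Liu [7] obtained additive error $O(\log n/\epsilon)$ from a multidimensional sparse vector technique; see also [6]. Their algorithm also raises its threshold in coarse steps, but its privacy comes from fresh noise. Henzinger, Sricharan and Zhu [14] showed that the *maximum* error is $\Omega(\log n)$ for constant $\epsilon$. Theorem 1.4 extends this to the mean error when $\Delta=n^{\Omega(1)}$. Mundra et al. [17] give a degree-dependent bound in the local model, with factor $2+\eta$ and additive error $O(\log\Delta\log^2n/\epsilon)$.

**Private densest subgraph.** The problem was first studied in [12, 18]. Dinitz et al. [9] removed the multiplicative loss under approximate DP. Fan and Zou [11] did so under pure DP, and showed that additive error $\Theta(\log n/\epsilon)$ is optimal for polynomially small $\delta$. Our density guarantees are by-products and do not improve the error in that regime.

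**Related techniques.** Fan and Zou also use one noise value per vertex. They release the maximizer of a perturbed objective and prove privacy by translating the noise, following Chandra et al. [3]. For our algorithm, the sets of noise vectors that give the same output on neighboring graphs need not even have the same size (Appendix A).

Cores of monotone scores are due to Batagelj and Zaveršnik [2], and condition (B) of Lemma B.1 parallels Dhar's burning test for sandpiles [5]. Our lower bound ends with a standard packing argument [13]. The trade of $b^2$ edges for error $b$ appears in the planted-clique bounds of [12, 18], where only the clique is affected. Using peeling to simulate circuits goes back to Anderson and Mayr [1].

## 2 Preliminaries

### 2.1 Cores and Levels

A *score system* $F$ assigns to each $v\in V$ a function $F_v:2^V\to\mathbb Z$ that is nondecreasing under inclusion. The score system of a graph is $F_v(S)=\deg_S(v)$, the number of neighbors of $v$ in $S$.

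Given $z\in\mathbb Z^V$ and $k\in\mathbb Z$, call $S$ *$k$-stable* if $F_v(S)+z_v\ge k$ for all $v\in S$. A union of $k$-stable sets is $k$-stable, so there is a largest one, denoted $K_k(z)$. These sets shrink from $V$ to $\emptyset$ as $k$ increases. For an integer width $w\ge1$, define the *perturbed core number* and the *level* of $v$ by
$$c_z(v)=\max\{k:v\in K_k(z)\},\qquad \ell_{F,z}(v)=\lfloor c_z(v)/w\rfloor .$$
For a graph and $z=0$, we have $c_z=c$.

### 2.2 Mathematical Tools

The symmetric geometric distribution $\mathsf{Geom}(e^\lambda)$ has mass function $\mu(i)\propto e^{-\lambda|i|}$ on $\mathbb Z$. A sample $Z$ satisfies $\mathbb E|Z|=O(1/\lambda)$ and
$$\Pr[|Z|>t]\le2e^{-\lambda t}\qquad(t\ge0).\tag{1}$$
As in [12], we charge constant time per sample.

We also use *group privacy*. If $M$ is $(\epsilon,\delta)$-DP and $G,G'$ differ in $t$ edges, then
$$\Pr[M(G)\in U]\ge e^{-\epsilon t}\Pr[M(G')\in U]-t\delta.\tag{2}$$

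## 3 A Linear-Time Scheme without Counters

### 3.1 Detailed Construction

> **Algorithm 1.** Let $\lambda=\epsilon/4$, $w=\lceil1/\lambda\rceil$ and $N=\lfloor n/w\rfloor$.
>
> 1. For each $v$, draw $z_v\sim\mathsf{Geom}(e^\lambda)$ independently and set $D(v)=\deg(v)+z_v$. Set $S=V$.
> 2. For phases $j=0,\dots,N-1$, repeat the following while some $v\in S$ has $D(v)<(j+1)w$:
>    - Remove $v$ from $S$ and set $\hat c(v)=jw$.
>    - Decrease $D(u)$ by one for each neighbor $u\in S$ of $v$.
> 3. Set $\hat c(v)=Nw$ for each remaining $v$.
> 4. Return $\hat c$ and the set $S^*$ on which $\hat c$ is largest.

The *truncated variant* rounds each $z_v$ to the nearest point of $[-B,B]$, where $B=\lceil\ln(16/\delta)/\lambda\rceil$.

**What it computes.** At all times, $D(v)=\deg_S(v)+z_v$ for $v\in S$. Hence $S$ is $(j+1)w$-stable at the end of phase $j$. No vertex of $K_{(j+1)w}(z)$ has been removed by then, since the first one to go would still have had $D(v)\ge(j+1)w$. So phase $j$ ends with $S=K_{(j+1)w}(z)$, and
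$$\hat c(v)=w\cdot\min\{N,\max\{0,\ell_{F,z}(v)\}\}.\tag{3}$$

**Running time.** During phase $j$, keep each remaining $v$ in a doubly linked list with index $\min\{N,\max\{j,\lfloor D(v)/w\rfloor\}\}$. The phase removes vertices from list $j$ until that list is empty. Each edge causes at most one decrement and one constant-time move, so the total time is $O(n+m)$.

### 3.2 Differential Privacy and Utility Guarantees

Privacy uses only the monotonicity of the scores.

**Theorem 3.1 (Privacy of levels).** *Let $\lambda>0$, let $w\ge1$ be an integer, and put $\kappa=(e^\lambda-1)/(1-e^{-\lambda w})$. Let $F,F'$ be score systems and $T\subseteq V$, with $F'_v=F_v$ for $v\notin T$ and $F_u\le F'_u\le F_u+1$ for $u\in T$. Draw $z_u\sim\mathsf{Geom}(e^\lambda)$ independently for $u\in T$, and fix the other coordinates of $z$ arbitrarily. Then for every $a\in\mathbb Z^V$, each of $\Pr[\ell_{F,z}=a]$ and $\Pr[\ell_{F',z}=a]$ is at most $(1+\kappa)^{|T|}$ times the other.*

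An edge corresponds to $|T|=2$. The theorem equally covers in-degree cores of digraphs, where $|T|=1$, and cores of hypergraphs, where $T$ is the added hyperedge.

**Theorem 3.2 (Utility).** *For every noise vector $z$,*
$$\|\hat c-c\|_\infty\le\|z\|_\infty+w\qquad\text{and}\qquad\rho(S^*)\ge\mathrm{OPT}/2-\|z\|_\infty-w/2.$$
*Moreover, with probability at least $1-\sigma$, all vertices satisfy*
$$|\hat c(v)-c(v)|\le|z_v|+w+\frac{3+\ln(1+\lambda\Delta)}{\lambda}+2\sqrt{\frac{\ln(n/\sigma)}{\lambda}}.\tag{4}$$

Appendix B proves these two theorems and derives Theorems 1.2 and 1.3. Appendix C proves Theorem 1.4.

## Appendix A. Variants That Fail

Let $n\ge2w$. Let $G$ be edgeless, and let $G'$ have the single edge $\{1,2\}$. Consider the event that vertices $1$ and $2$ both leave in phase $1$.

- In $G$, it occurs exactly when $(z_1,z_2)\in[w,2w-1]^2$. This allows $w^2$ pairs.
- In $G'$, it occurs exactly when $(z_1,z_2)\in[w-1,2w-1]^2$ and the two values are not both $2w-1$. This allows $w^2+2w$ pairs.

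**Narrow buckets.** For fixed $w$, the ratio of the two probabilities tends to $1+2/w$ as $\lambda\to0$. So larger noise cannot substitute for bucket width. Without buckets, that is, with $w=1$, the limiting privacy loss is at least $\ln3$.

**Releasing the order.** Suppose the algorithm always removes the eligible vertex of smallest index. In $G$, if both vertices leave in phase $1$, then vertex $1$ leaves first. In $G'$, the noise $(z_1,z_2)=(2w-1,w-1)$ makes both leave in phase $1$ with vertex $2$ first. Publishing this order along with $\hat c$ is therefore not $\epsilon$-DP for any finite $\epsilon$.

## Appendix B. Deferred Proofs for the Scheme

### B.1 Differential Privacy

We first describe the level vector without reference to peeling. For $a\in\mathbb Z^V$, write $V_j=\{v:a(v)=j\}$, and define $V_{\ge j}$ and $V_{>j}$ accordingly.

**Lemma B.1.** *We have $\ell_{F,z}=a$ if and only if both of the following hold.*

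*(A) Every $v$ satisfies $F_v(V_{\ge a(v)})+z_v\ge a(v)w$.*

*(B) For every $j$, every nonempty $X\subseteq V_j$ contains a vertex $v$ with $F_v(X\cup V_{>j})+z_v<(j+1)w$.*

We call a vertex as in (B) a *witness* for $X$.

*Proof.* The equality $\ell_{F,z}=a$ says that $V_{\ge j}=K_{jw}(z)$ for all $j$. Suppose it holds. Then (A) follows from stability. If some nonempty $X\subseteq V_j$ had no witness, then $X\cup V_{>j}$ would be $(j+1)w$-stable by monotonicity. This contradicts the maximality of $V_{>j}=K_{(j+1)w}(z)$.

Conversely, assume (A) and (B). By (A) and monotonicity, $V_{\ge j}$ is $jw$-stable, so it is contained in $K=K_{jw}(z)$. Suppose the containment is strict. Let $i<j$ be the minimum of $a$ on $K$, and let $X=K\cap V_i$. Since $K\subseteq X\cup V_{>i}$, every $v\in X$ has
$$F_v(X\cup V_{>i})+z_v\ge F_v(K)+z_v\ge jw\ge(i+1)w.$$
So $X$ has no witness, contrary to (B). ∎

**Lemma B.2.** *Let $F,F'$ be score systems that differ only at $u$, with $F_u\le F'_u\le F_u+1$. Fix $a$ and $(z_v)_{v\ne u}$, and let*
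$$I=\{z_u:\ell_{F,z}=a\},\qquad I'=\{z_u:\ell_{F',z}=a\}.$$
*Either both sets are empty, or both are intervals of at least $w$ integers. In the latter case, each has at most one point outside the other, and any such point is adjacent to the other interval.*

*Proof.* Call a nonempty subset of some $V_i$ *critical* if it has no witness other than possibly $u$. Criticality does not involve $F_u$ or $z_u$, so the critical sets are the same for $F$ and $F'$. Likewise, condition (A) at vertices $v\ne u$ is the same for both systems. If (A) fails at some $v\ne u$, or some critical set omits $u$, then $I=I'=\emptyset$.

Otherwise, let $j=a(u)$. Every critical set contains $u$ and lies in $V_j$. There is at least one critical set, namely $\{u\}$. By Lemma B.1, it remains only for $u$ to satisfy (A) and to witness every critical set. Thus $I=[\alpha,\beta)\cap\mathbb Z$, where
$$\alpha=jw-F_u(V_{\ge j}),\qquad\beta=(j+1)w-\max_{X\text{ critical}}F_u(X\cup V_{>j}).$$
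Since $X\cup V_{>j}\subseteq V_{\ge j}$, monotonicity gives $\beta-\alpha\ge w$.

The same formulas for $F'$ give $I'=[\alpha',\beta')\cap\mathbb Z$ with $\beta'-\alpha'\ge w$, $\alpha'\in\{\alpha-1,\alpha\}$ and $\beta'\in\{\beta-1,\beta\}$. Hence $I'\subseteq I\cup\{\alpha-1\}$ and $I\subseteq I'\cup\{\beta'\}$. ∎

**Proof of Theorem 3.1.** If $y$ is adjacent to an interval $I$ of at least $w$ integers, then
$$\mu(I)\ge\mu(y)\sum_{i=1}^we^{-\lambda i}=\mu(y)/\kappa.$$
So in Lemma B.2, each of $\mu(I)$ and $\mu(I')$ is at most $1+\kappa$ times the other. Averaging over the remaining random coordinates preserves these inequalities. Now pass from $F$ to $F'$ by replacing one function $F_u$ at a time. Every intermediate family is a score system, and there are $|T|$ steps. ∎

**Privacy in Theorem 1.2.** Adding the edge $\{u,v\}$ increases $F_u(S)$ by $\mathbf 1[v\in S]$ and $F_v(S)$ by $\mathbf 1[u\in S]$. It changes no other score. Since $\lambda\le1/4$ and $\lambda w\ge1$,
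$$\kappa\le\frac{1.14\,\lambda}{1-1/e}\le2\lambda=\epsilon/2.$$
Apply Theorem 3.1 with $T=\{u,v\}$, and note that $(1+\kappa)^2\le e^\epsilon$. By (3), the output is a function of the level vector, so it is $\epsilon$-DP. ∎

**Privacy in Theorem 1.3.** Fix graphs that differ in $\{u,v\}$. Consider the hybrid algorithm that truncates all noise except $z_u$ and $z_v$. Theorem 3.1 allows arbitrary noise outside $T$, so the hybrid's output probabilities on these two graphs are within a factor $e^\epsilon$.

By (1), on either graph the hybrid and the truncated variant differ with probability at most $4e^{-\lambda B}\le\delta/4$. The truncated variant thus satisfies the DP inequality with additive term $(1+e^\epsilon)\delta/4\le\delta$. ∎

### B.2 Utility

By (3), $\hat c(v)$ is obtained by clipping $c_z(v)$ to $[0,n]$ and rounding down to a multiple of $w$. Since $c(v)\in[0,n]$,
$$|\hat c(v)-c(v)|\le|c_z(v)-c(v)|+w.\tag{5}$$

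**Lemma B.3.** *Let $t\ge0$, and call $x$ bad if $|z_x|>t$. If every vertex has at most $r$ bad neighbors, then $|c_z(v)-c(v)|\le|z_v|+t+r$ for all $v$.*

*Proof.* Given $S\ni v$, let $S'$ be $S$ with all bad vertices other than $v$ removed. Every $u\in S'$ has $\deg_{S'}(u)\ge\deg_S(u)-r$ and $|z_u|\le|z_v|+t$.

For $S=K_{c(v)}(0)$, this gives $\deg_{S'}(u)+z_u\ge c(v)-|z_v|-t-r$ throughout $S'$. Since $v\in S'$, the same lower bound holds for $c_z(v)$.

For $S=K_{c_z(v)}(z)$, it gives $\deg_{S'}(u)\ge c_z(v)-|z_v|-t-r$ throughout $S'$. The same lower bound then holds for $c(v)$. ∎

**Proof of Theorem 3.2.** A set that is $k$-stable for one of the vectors $0$ and $z$ is $(k-\|z\|_\infty)$-stable for the other. So $\|c_z-c\|_\infty\le\|z\|_\infty$, and (5) gives the first bound.

Next, a densest subgraph has minimum degree at least $\mathrm{OPT}$, since deleting a vertex of smaller degree would increase its density. So $\max_vc(v)\ge\mathrm{OPT}$, and the largest estimate $jw$ is at least $\mathrm{OPT}-\|z\|_\infty-w$. The set $S^*$ induces minimum degree at least $jw-\|z\|_\infty$. This is trivial for $j=0$, and otherwise holds because $S^*=K_{jw}(z)$. Density is at least half the minimum degree, which gives the second bound.

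For (4), put
$$s=\sqrt{\frac{\ln(n/\sigma)}\lambda},\qquad t=\frac{2+\ln(1+\lambda\Delta)}\lambda+s,\qquad R=\left\lceil\frac1\lambda+s\right\rceil .$$
By (1) and independence, a given vertex has at least $R$ bad neighbors with probability at most
$$\binom\Delta R(2e^{-\lambda t})^R\le(2e\lambda\Delta e^{-\lambda t})^R\le e^{-\lambda sR}\le e^{-\lambda s^2}=\frac\sigma n .$$
So with probability at least $1-\sigma$, Lemma B.3 applies with $r=R-1\le1/\lambda+s$. Combining it with (5) proves (4). ∎

**Accuracy in Theorems 1.2 and 1.3.** Inequality (4) holds for every $\sigma$. Hence $|\hat c(v)-c(v)|-|z_v|$ is stochastically dominated by
$$w+\frac{3+\ln(1+\lambda\Delta)}\lambda+2\sqrt{\frac{\ln n+Y}\lambda},$$
where $Y$ is exponential with mean $1$. Jensen's inequality and $\mathbb E|z_v|=O(1/\lambda)$ give Theorem 1.2(i).

The remaining statements follow from the deterministic bounds in Theorem 3.2. By (1), $\|z\|_\infty\le\ln(2n/\sigma)/\lambda$ with probability at least $1-\sigma$. After truncation, $\|z\|_\infty\le B$ always. ∎

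## Appendix C. Lower Bound

Let $\mathrm{err}^*$ be the infimum, over $\epsilon$-DP algorithms, of the largest mean error $\frac1n\mathbb E\|\hat c-c\|_1$ on an $n$-vertex graph of maximum degree at most $\Delta$. We treat the three terms of Theorem 1.4 separately and do not optimize constants.

### C.1 The Term $1/\epsilon$

**Claim C.1.** $\mathrm{err}^*=\Omega(\min\{\Delta,1/\epsilon\})$.

*Proof.* Let $b=\min\{\lfloor(\Delta-1)/2\rfloor,\lfloor1/\epsilon\rfloor\}\ge1$. Form $\lfloor n/(2b+2)\rfloor$ groups, each consisting of a $(b+1)$-clique and $b+1$ *satellites*. There are at least $n/4$ satellites. Independently, each satellite is joined to $b$ fixed vertices of its clique with probability $1/2$, and is otherwise isolated. All degrees are at most $2b+1\le\Delta$.

A satellite has core number $b$ or $0$. Given all other choices, the two possible graphs differ in $b\le1/\epsilon$ edges. We have $|x|+|x-b|\ge b$ for every estimate $x$. By (2), the two expected errors at this satellite therefore sum to at least $b/e$. Averaging proves the claim. ∎

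### C.2 A Cascade That Copies a Codeword

Fix $q=2^{128}$, so that $\ln q>88$.

**Fact C.2.** *For integers $s\ge2d\ge2$, there is a linear code of dimension $d$ in $\mathbb F_q^{4s}$ whose distinct words agree in at most $s$ positions.*

*Proof.* A uniform vector has at least $s$ zeros with probability at most $2^{4s}q^{-s}\le q^{-d}$. Choose a uniform linear map $\mathbb F_q^d\to\mathbb F_q^{4s}$, and take a union bound over its $q^d-1$ nonzero inputs. ∎

We use two designs, each with positive integer parameters $b$ and $d$. A design specifies a coordinate set $P$, a set of messages $\mathcal W\subseteq\mathbb F_q^P$, and a number $Q\le q^d$.

- **Design I.** Let $\mathcal W$ be the code of Fact C.2 with $s=2d$. Then $|P|=8d$ and $|\mathcal W|=q^d$. Put $Q=q$.
- **Design II**, for $b\ge2d$. Let $C$ be the code of Fact C.2 with $s=b$. Let $\mathcal W=C\otimes C$, the set of $4b\times4b$ matrices whose rows and columns all lie in $C$. Then $|P|=16b^2$ and $|\mathcal W|=q^{d^2}$. Put $Q=q^d$.

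In both designs, distinct messages differ in at least half of their coordinates. For Design II, this is because a nonzero matrix in $\mathcal W$ has at least $3b$ nonzero columns, each of weight at least $3b$.

**Lemma C.3.** *In either design, suppose that*
$$40bQ\le\Delta,\qquad100\,b|P|^2q^d\le n,\qquad\ln|\mathcal W|\ge16\epsilon b^2+1.\tag{6}$$
*Then $\mathrm{err}^*\ge b/(32q)$.*

The rest of this subsection proves the lemma.

**The template.** We build a rooted tree of *blocks*. Each block is a set of *cells*, and each cell $x$ has a *view* $W_x\subseteq P$. Two cells are *linked* if their blocks are adjacent in the tree.

1. The *spine* is a path of $2|P|$ blocks with $4b$ cells each. Its first block is the root. In Design I, every spine cell has view $P$. In Design II, the $i$th cell of an odd-numbered block views row $i$, and the $i$th cell of an even-numbered block views column $i$.

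2. Each $p\in P$ has a *branch*, which is a path of blocks attached to its own odd-numbered spine block. Choose a chain $W^0\supset W^1\supset\dots\supset\{p\}$ that drops one coordinate at a time. Here $W^0=P$ in Design I, and $W^0$ is the column containing $p$ in Design II. For each set in the chain, in order, the branch has a *triple* of consecutive blocks of sizes $b,2b,2b$, all of whose cells have that view.

3. The branch of $p$ ends with a *tail* of $L=\lfloor n/(4qb|P|)\rfloor$ further blocks. Each has $b$ cells with view $\{p\}$.

By (6), $L\ge n/(8qb|P|)$. Each cell is linked to at most $9b$ others.

Define the *tolerance* $\tau(x)$ of a cell to be $3b$ if it is in the root block. Otherwise, let $\tau(x)$ be the size of the parent block minus $b$. Thus $0\le\tau(x)\le3b$.

**The graph $H$.** Its vertices are the pairs $(x,a)$, where $x$ is a cell and $a$ is the restriction of some message to $W_x$. Join $(x,a)$ and $(y,a')$ if $x,y$ are linked and $a,a'$ agree on $W_x\cap W_y$.

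Each cell has at most $q^d$ vertices, and a tail cell has at most $q$. A vertex has at most $Q$ neighbors in any one linked cell. In Design II this follows from the cell size. In Design I it holds because a linked cell views at most one additional coordinate. So $H$ has maximum degree at most $9bQ$.

**The base graph $G_*$.** Let $k=10bQ$. Split $V(H)$ into groups of size $2k$, with one possibly smaller group. Give each group a new clique of $2k$ *anchors*. Join $(x,a)$ to exactly $k+\tau(x)-\deg_H(x,a)$ anchors of its group. This number lies between $\tau(x)+b$ and $2k$.

Now $(x,a)$ has degree exactly $k+\tau(x)$, and every degree is at most $4k\le\Delta$.

There are at most $8b|P|+5b|P|^2\le13b|P|^2$ cells outside the tails. The number of vertices, including anchors, is therefore at most
$$2\big(13b|P|^2q^d+qLb|P|\big)+2k\le46\,b|P|^2q^d+\frac n2\le n.$$
Add isolated vertices to reach exactly $n$.

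**The graphs $G_\omega$.** For $\omega\in\mathcal W$, call $(x,\omega|_{W_x})$ the *true* vertex of cell $x$. Call the cell's other vertices *false*. Obtain $G_\omega$ from $G_*$ by deleting $4b$ anchor edges at each of the $4b$ true vertices of the root block. This deletes $16b^2$ edges.

**Claim C.4.** *In $G_\omega$, every true vertex has core number at most $k-b$.*

*Proof.* Suppose a subgraph of minimum degree greater than $k-b$ contains a true vertex. Choose one whose cell $x$ is closest to the root.

If $x$ is in the root block, this vertex has degree $k+3b-4b=k-b$ in $G_\omega$, a contradiction. Otherwise, it is adjacent to all $\tau(x)+b$ true vertices of the parent block, and none of these is in the subgraph. Its degree in the subgraph is then at most $k-b$, again a contradiction. ∎

**Claim C.5.** *In $G_\omega$, every false vertex has core number at least $k$.*

*Proof.* It suffices to show that a false vertex $(x,a)$ has at most $\tau(x)$ true neighbors. The false vertices and the anchors then induce a subgraph of minimum degree at least $k$. We use two observations.

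(a) The vertex has no true neighbor in a cell whose view contains $W_x$.

(b) In Design II, suppose $x$ views a full row. Then $a$ and the corresponding row of $\omega$ are distinct words of $C$. Our vertex can be adjacent to the true vertex of a cell viewing column $j$ only if these words agree at position $j$. So it has at most $b$ true neighbors in a spine block of columns. The same holds with rows and columns exchanged.

There are three cases.

- If $x$ is in the spine, each of the at most two adjacent spine blocks contributes at most $b$ true neighbors, by (a) in Design I and (b) in Design II. An attached branch contributes at most $b$, the size of its first block. The total is at most $3b=\tau(x)$.
- If $x$ is in the first block of a branch, the spine contributes at most $b$ by (a) or (b). The child block contributes none by (a). Here $\tau(x)=3b$.
- For any other cell, the parent block contributes none by (a). The child block, if there is one, also contributes none, unless $x$ is in the third block of a triple. In that case the child has $b$ cells, and $\tau(x)=b$. ∎

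**Proof of Lemma C.3.** Let $c^\omega$ be the core vector of $G_\omega$. Suppose $\omega_p\ne\omega'_p$. In each of the $Lb$ tail cells of $p$, one vertex is true for $\omega$ and false for $\omega'$, and another is the reverse. By Claims C.4 and C.5, distinct messages satisfy
$$\|c^\omega-c^{\omega'}\|_1\ge\frac{|P|}2\cdot Lb\cdot2b\ge\frac{nb}{8q}.$$
The open $\ell_1$ balls $U_\omega$ of radius $nb/(16q)$ around these vectors are therefore disjoint.

Suppose an $\epsilon$-DP algorithm $M$ has mean error less than $b/(32q)$ on every $G_\omega$. Markov's inequality gives $\Pr[M(G_\omega)\in U_\omega]\ge1/2$. By (2) and (6),
$$1\ge\sum_\omega\Pr[M(G_*)\in U_\omega]\ge\tfrac12|\mathcal W|e^{-16\epsilon b^2}\ge\frac e2,$$
a contradiction. ∎

### C.3 Proof of Theorem 1.4

If $\Delta$ is below a sufficiently large absolute constant, Claim C.1 suffices. So assume that $\Delta$, and hence $n$, is large.

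**The term $\sqrt{\log n/\epsilon}$.** If $\epsilon<1/\ln n$, this term is $O(1/\epsilon)$ and is covered by Claim C.1. Otherwise, use Design I with
$$d=\left\lfloor\tfrac14\log_qn\right\rfloor,\qquad b=\left\lfloor\min\left\{\frac\Delta{40q},\,2\sqrt{d/\epsilon}\right\}\right\rfloor .$$
The first condition of (6) holds by the choice of $b$. The second holds because $b$ and $|P|$ are $O(\log n)$ and $q^d\le n^{1/4}$. The third holds because $16\epsilon b^2\le64d$ and $\ln|\mathcal W|>88d$. Lemma C.3 gives
$$\mathrm{err}^*=\Omega\big(\min\{\Delta,\sqrt{\log n/\epsilon}\}\big).$$

**The term $\log\Delta/\sqrt\epsilon$.** If $\epsilon<1/\ln^2\Delta$, this term is again $O(1/\epsilon)$. Otherwise, use Design II with
$$d=\left\lfloor\tfrac14\log_q\Delta\right\rfloor,\qquad b=\lfloor2d/\sqrt\epsilon\rfloor\ge2d.$$
Here $b=O(\log^2\Delta)$ and $q^d\le\Delta^{1/4}$. Since $n>\Delta$, the first two conditions of (6) hold. The third holds because $16\epsilon b^2\le64d^2$ and $\ln|\mathcal W|>88d^2$. Lemma C.3 gives
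$$\mathrm{err}^*=\Omega(\log\Delta/\sqrt\epsilon).$$

We have shown that $\mathrm{err}^*=\Omega(\min\{\Delta,x\})$ for each of the three terms $x$. The largest term is at least a third of their sum, which proves the theorem. ∎
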